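# LEARNING TO RECOGNIZE PATTERNS WITH PARTLY KNOWN TEACHERS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** - Every observation is labelled by its own probabilistic teacher. The teacher's matrix may be singular, may depend on the observation, and is known only to lie in a prescribed set. For arbitrary such sets, a series criterion decides whether Bayes risk consistent learning is possible. If it holds, one procedure is strongly consistent without any assumption on the class distributions. If it fails and the observations have no atoms, no procedure is even weakly consistent. Explicit forms of the criterion are derived for several kinds of teachers.

Pattern recognition · Probabilistic teacher · Label noise · Universal consistency · Nonparametric estimation

## 1. INTRODUCTION

We ask what must be known about imperfect teachers for the Bayes classification function to be learnable from their labels. Greblicki$^{(6)}$ obtained Bayes risk consistent procedures when the errors are governed by one known nonsingular matrix, independent of the observation. He also remarked on finitely many teachers and on uniformly distributed errors. Risk bounds for known matrices were later given by Natarajan et al.$^{(12)}$ and, for finite collections of left invertible matrices, by van Rooyen and Williamson.$^{(14)}$ For errors depending on the observation, Menon et al.,$^{(11)}$ Cannings et al.$^{(2)}$ and Zhu et al.$^{(17)}$ found conditions under which the errors may be ignored.

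The works closest to ours describe the teacher by a set of possibilities. Wang, Ning and Roth$^{(15)}$ showed that a uniform Kullback–Leibler gap between the label distributions of different classes suffices for learning. Wu, Grama and Szpankowski$^{(16)}$ let the teacher change at every step and bounded the online minimax risk from both sides through a Hellinger gap. Both papers assume that the class is a function of the observation, taken from a family of limited complexity. A different problem, not treated here, is to estimate one unknown constant matrix under assumptions on the class distributions.$^{(1,10,13)}$

In this paper the classes may overlap in any way, and the set of possible matrices may vary with time and with the observation. Our main result, Theorem 3, replaces Greblicki's hypothesis by one that is both necessary and sufficient. Two consequences may be unexpected. Learning can become impossible merely because the teachers are allowed to be better than announced. It can also be impossible although the distribution of the data determines a Bayes classification function.

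Several tools are borrowed. Series criteria for product measures go back to Kakutani.$^{(8)}$ Tests built from nearest points of convex sets are classical, see Goldenshluger et al.,$^{(5)}$ and decisions with finitely many errors were studied by Dembo and Peres.$^{(3)}$ Our counterexamples use random patterns on small cells, in the spirit of Devroye.$^{(4)}$

## 2. PRELIMINARIES

Let $(\omega,X)$ take values in $\{1,\dots,M\}\times R^p$, $M\ge2$, and let $\mu$ be the distribution of $X$. Denote by $\Delta$ the simplex of probability vectors in $R^M$, by $e_1,\dots,e_M$ its vertices, by $u$ its center, and by $|\cdot|$ the $\ell^1$ norm. Let $r(x)\in\Delta$ be the vector of posterior class probabilities.

There are finitely many actions, and action $a$ costs $L(a,j)$ in class $j$. For $y\in\Delta$ put $L(a,y)=\sum_jL(a,j)y_j$, and let $B(y)$ be the set of actions minimizing it. We assume that no action is superfluous, i.e. each is the only element of $B(y)$ for some $y$. By continuity, this $y$ can be taken with positive coordinates. The 0–1 loss has this property. The risk of a classification function is $R(\psi)=\int L(\psi(x),r(x))\,d\mu(x)$, and $R_0$ is its minimum.

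Labels belong to $\{1,\dots,K\}$. For all $n$ and $x$ we are given a nonempty set $\mathcal P_n(x)$ of $K\times M$ matrices whose columns are probability vectors. We require only measurability: for each $n$ there are countably many Borel matrix functions whose values at every $x$ form a dense subset of $\mathcal P_n(x)$. Borel functions $P_n(x)\in\mathcal P_n(x)$, $n=1,2,\dots$, are called *admissible teachers*.

The triples $(\omega_n,\Theta_n,X_n)$ are independent, $(\omega_n,X_n)$ is distributed like $(\omega,X)$, and

$$\Pr\{\Theta_n=i\mid\omega_n=j,\ X_n=x\}=[P_n(x)]_{ij}.$$

Given $X_n=x$, the label therefore has distribution $P_n(x)r(x)$. A procedure $\{\psi_n\}$ computes $\psi_n$ from $(\Theta_1,X_1),\dots,(\Theta_n,X_n)$. It may use the sets, but not the teachers themselves. It is *weakly* or *strongly consistent* if $R(\psi_n)\to R_0$ in probability or almost surely. Weak consistency is equivalent to $ER(\psi_n)\to R_0$.

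We often suppress $x$. Let $\mathcal Q_n$ be the closed convex hull of $\mathcal P_n$, and put

$$\nu_{ni}=\max_{P\in\mathcal Q_n}\max_jP_{ij},\qquad \|s\|_n^2=\sum_i s_i^2/\nu_{ni}.$$

Labels with $\nu_{ni}=0$ never occur and are omitted from the sum. Our uncertainty about the $n$th teacher is described by

$$U_n=\Big\{\sum_{j=1}^M\alpha_j(Q_j-Q'_j)e_j:\ \alpha\in\Delta,\ Q_j,Q'_j\in\mathcal Q_n\Big\}. \tag{1}$$

This is the convex hull of the union of the sets $(\mathcal Q_n-\mathcal Q_n)e_j$. It is compact, convex and symmetric, and

$$(P-P')z\in|z|\,U_n\qquad(P,P'\in\mathcal Q_n,\ z\in R^M). \tag{2}$$

For $y,y'\in\Delta$ and $\eta>0$ let

$$d_n(y,y',\eta)=\min\{\|Py-P'y'-\eta v\|_n:\ P,P'\in\mathcal Q_n,\ v\in U_n\}.$$

It is symmetric in $y,y'$ and nonincreasing in $\eta$.

**Definition**

Vectors $y,y'\in\Delta$ are *distinguishable* at $x$ if

$$\sum_{n=1}^\infty d_n^2(y,y',\eta)=\infty\quad\text{for some }\eta>0. \tag{3}$$

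*Condition (C)* holds at $x$ if all $y,y'$ with $B(y)\ne B(y')$ are distinguishable at $x$.

Call the rational convex combinations of the given countably many matrix functions *basic*. They are Borel and their values are dense in $\mathcal Q_n(x)$. Basic matrices and rational $\alpha$ give a dense subset of $U_n$. Hence $\nu_{ni}$ is Borel in $x$, and $d_n$ is Borel in $(x,y,y')$. Approximate minimizers and maximizers can be chosen as Borel functions, by taking the first suitable member of a countable list.

## 3. BAYES RISK CONSISTENCY OF A PROCEDURE USING LOCAL TESTS

The matrices cannot be inverted, so we test pairs of posterior vectors against each other. The tests will be averaged over cells in which $r$ is not constant. Their means must therefore obey Lipschitz bounds that stay fixed while their variances tend to zero.

A *test* is a triple $(q,q',C)$, where $q,q'\in\Delta$ are rational and $C$ is a positive integer. Its two *balls* are

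$$G=\{w\in\Delta:C|w-q|<1/2\},\qquad G'=\{w\in\Delta:C|w-q'|<1/2\}.$$

An *$N$-array* is a finite sequence $g_{N+1},\dots,g_n$ of rational vectors in $R^K$, extended by zeros. It *fits* the test at $x$ if

$$\sum_k\sum_i\nu_{ki}\,g_{ki}^2\le 1/N \tag{4}$$

and, for all $w\in\Delta$ and all $P_k\in\mathcal Q_k$,

$$1-C|w-q|\ \le\ \sum_k g_k\cdot P_kw\ \le\ -1+C|w-q'|. \tag{5}$$

The test is *available* at $x$ if, for every $N$, some $N$-array fits it. It suffices to check (5) for rational $w$ and basic $P_k$, so both properties define Borel sets of $x$.

**Lemma 1**

If $y,y'$ are distinguishable at $x$, then some test with $y\in G$ and $y'\in G'$ is available at $x$.

*Proof.* Fix $P_n^*\in\mathcal Q_n$. In the space of sequences of vectors, put

$$H=\Big\{(s_n):\sum\|s_n\|_n^2<\infty\Big\},\qquad U=\prod_nU_n,\qquad Tz=(P_n^*z)_n,$$

$$\Gamma=\{(P_ny-P'_ny')_n:\ P_n,P'_n\in\mathcal Q_n\}.$$

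By (3), $\Gamma$ misses $\eta U+H$ for all small $\eta$. We first strengthen this: for some $\eta>0$,

$$\Gamma\cap(Tz+\eta U+H)=\emptyset\quad\text{for all }z\in R^M\text{ with }|z|\le\eta. \tag{6}$$

Suppose not. Then $\Gamma$ meets $Tz_m+\eta_mU+H$ for some $z_m\to0$, $\eta_m\to0$. The set

$$\mathcal N=\{z:\ Tz\in cU+H\text{ for some }c>0\}$$

is a linear subspace of $R^M$. Expanding in a basis of $\mathcal N$, we find $c_0$ such that $Tz\in c_0|z|U+H$ for all $z\in\mathcal N$. By (2), $\Gamma\subset T(y-y')+2U$, so $y-y'-z_m\in\mathcal N$. Since $\mathcal N$ is closed, $y-y'\in\mathcal N$, and hence $z_m\in\mathcal N$. Thus $\Gamma$ meets $(c_0|z_m|+\eta_m)U+H$ for every $m$. This contradiction proves (6).

Choose an integer $C\ge4/\eta$ and rational $q,q'\in\Delta$ with $C|y-q|<1/2$ and $C|y'-q'|<1/2$. Now fix $N$. The arrays

$$(P_ky-P'_ky'-P_k^*z-\eta v_k)_{N<k\le n},\qquad P_k,P'_k\in\mathcal Q_k,\ v_k\in U_k,\ |z|\le\eta, \tag{7}$$

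form a compact convex set. Let $\bar s$ be its point of least norm $(\sum_k\|s_k\|_k^2)^{1/2}$, and let $\rho_n$ be that norm.

The nondecreasing sequence $\rho_n$ tends to infinity. Indeed, suppose that $\rho_n\le\rho$ for all $n$. The infinite parameter sequences for which (7) has norm at most $\rho$ then form, as $n$ grows, decreasing nonempty compact sets in the product topology. A common point contradicts (6).

For large $n$ put $g_{ki}=\bar s_{ki}/(\nu_{ki}\rho_n^2)$, with $g_{ki}=0$ for omitted labels. Then $\sum\nu_{ki}g_{ki}^2=\rho_n^{-2}$. By the nearest point property, $\sum g_k\cdot s_k\ge1$ for every array $s$ in (7). Optimizing over the parameters gives

$$f-f'\ge1+\eta(\beta+\beta'),$$

where

$$f=\min_{(P_k)}\sum g_k\cdot P_ky,\qquad f'=\max_{(P_k)}\sum g_k\cdot P_ky',$$

$$\beta=\max_j\Big|\sum g_k\cdot P_k^*e_j\Big|,\qquad \beta'=\max_{(v_k)}\sum g_k\cdot v_k.$$

By (2), $|\sum g_k\cdot P_ke_j|\le\beta+\beta'\le(f-f')/\eta$ for all $j$ and all $(P_k)$.

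Multiply $g$, and with it $f$ and $f'$, by $4/(f-f')\le4$. Now $f-f'=4$, and every linear form $w\mapsto\sum g_k\cdot P_kw$ has coefficients bounded by $C$. In particular $|f|,|f'|\le C$. Append $J$ further vectors, all of whose entries equal $-(f+f')/(2J)$. The extended array satisfies, for $w\in\Delta$,

$$2-C|w-y|\le\sum g_k\cdot P_kw\le-2+C|w-y'|,$$

which gives (5) with $1/2$ to spare on both sides. The sum in (4) is at most $16\rho_n^{-2}+KC^2/J$, which is below $1/N$ for large $n$ and $J$. A close rational approximation therefore fits the test. ∎

We can now describe the procedure. Enumerate the tests as $(q_m,q'_m,C_m)$, with balls $G_m,G'_m$, and let $V_m$ be the set on which the $m$th test is available. Let $O_1,O_2,\dots$ be the rational boxes of $R^p$. The sets $O_1,\dots,O_l,V_1,\dots,V_l$ generate a partition with at most $4^l$ cells. Let $A_l(x)$ be the cell containing $x$.

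Stage $l$ consists of the following steps, with $N=16^l$.

1. For $m\le l$ and $x\in V_m$, let $g^m(x)$ be the first $N$-array, in a fixed enumeration, that fits the $m$th test at $x$. Let $h_l(x)$ be the maximum of $N$ and the final indices of these arrays. Put
$$t_l=\max_{k\le N}h_l(X_k),\qquad W_l=\{x:h_l(x)\le t_l\}.$$

2. For $m\le l$ and every cell $A\subset V_m$ compute
$$Z_{lm}(A)=\sum_{N<k\le t_l}1\{X_k\in A\cap W_l\}\,g^m_{k,\Theta_k}(X_k).$$
On $A$, test $m$ rejects $G'_m$ if $Z_{lm}(A)>0$, and rejects $G_m$ otherwise. Outside $V_m$ it rejects nothing.

3. On each cell find the largest $m\in\{0,\dots,l\}$ for which the balls rejected by tests $1,\dots,m$ do not cover $\Delta$. Let $\hat r_l(x)$ be an uncovered point, fixed beforehand for each such collection of balls. Take the first action in $B(\hat r_l(x))$.

Let $\psi_n$ be the outcome of the highest stage with $t_l\le n$, or a fixed action if there is none. Since $16^l\le t_l<\infty$, this stage is determined by the first $n$ observations and tends to infinity with $n$.

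**Theorem 1**

Let $\mu$ be any distribution such that (C) holds at almost every $(\mu)$ $x$. For every $r$ and all admissible teachers, with probability one, at almost every $(\mu)$ $x$,

$$\psi_n(x)\in B(r(x))\quad\text{for all sufficiently large }n.$$

In particular, the procedure is strongly consistent.

*Proof.* Fix $m$. For $l\ge m$ and $x\in V_m$ put $\varphi_l(x)=\sum_kg^m_k(x)\cdot P_k(x)r(x)$, with the arrays of stage $l$. By (5), $|\varphi_l|\le2C_m$.

Given $X_1,\dots,X_N$, the variable $Z_{lm}(A)$ is a sum of independent terms with total mean $\int_{A\cap W_l}\varphi_l\,d\mu$. Since $(P_kr)_i\le\nu_{ki}$, (4) bounds its variance by $\mu(A)/N$. By exchangeability, $E\mu(W_l^c)\le1/(N+1)$. The Cauchy–Schwarz inequality now yields

$$E\sum_{A\subset V_m}\Big|Z_{lm}(A)-\int_A\varphi_l\,d\mu\Big|\le\sum_A\sqrt{\frac{\mu(A)}{N}}+\frac{2C_m}{N}\le2^{-l}+2C_m16^{-l}.$$

The right side is summable in $l$. Hence, almost surely, for almost every $x\in V_m$,

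$$\frac1{\mu(A_l(x))}\Big|Z_{lm}(A_l(x))-\int_{A_l(x)}\varphi_l\,d\mu\Big|\to0.$$

The partitions are nested and generate the Borel sets. By martingale convergence, the averages of $|r-q_m|$ and $|r-q'_m|$ over $A_l(x)$ tend almost everywhere to their values at $x$. By (5), every limit point of $Z_{lm}(A_l(x))/\mu(A_l(x))$ is thus at least $1-C_m|r(x)-q_m|$ and at most $-1+C_m|r(x)-q'_m|$.

Consequently, for $x\in V_m$, test $m$ eventually rejects $G'_m$ if $r(x)\in G_m$, and eventually rejects $G_m$ if $r(x)\in G'_m$. The two balls are disjoint by (5). So the test eventually rejects no ball containing $r(x)$.

Fix a sample sequence and a point $x$ for which this is true for all $m$ and at which (C) holds. For every $m$, the balls rejected by tests $1,\dots,m$ eventually leave $r(x)$ uncovered. From then on $\hat r_l(x)$ avoids them as well.

Suppose that an action $a\notin B(r(x))$ is taken at infinitely many stages. Along a subsequence of them $\hat r_l(x)\to y'$, and $a\in B(y')$ by continuity. Thus $B(y')\ne B(r(x))$. By (C) and Lemma 1 there is $m$ with $x\in V_m$, $r(x)\in G_m$ and $y'\in G'_m$. Test $m$ eventually rejects $G'_m$, so $\hat r_l(x)\notin G'_m$ for all large $l$. This is impossible, because $G'_m$ is a neighborhood of $y'$ in $\Delta$.

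Strong consistency follows by dominated convergence. ∎

## 4. NECESSITY OF THE CONDITION

**Theorem 2**

Let $\mu$ have no atoms. Suppose that some procedure, which may depend on $\mu$, is weakly consistent for every $r$ and all admissible teachers. Then (C) holds at almost every $(\mu)$ $x$.

A comparison of two fixed problems does not suffice here. The sets $B(y)$ and $B(y')$ may intersect, and the term $\eta v$ in $d_n$ need not be produced by any teacher. We produce it by inserting into the feature space small regions of pure classes, too fine to be seen at the current sample size.

*Proof.* By a *problem* we mean a posterior function together with Borel teachers taking values in the hulls $\mathcal Q_n(x)$. The distribution $\mu$ stays fixed.

*Step 1. The procedure is weakly consistent for every problem.* This is the usual randomization argument, cf. Wu et al.$^{(16)}$ Given a problem and $\delta>0$, approximate each column of its $n$th teacher within $\delta2^{-n}$ in $\ell^1$, using a basic matrix chosen in a Borel way. The law of the whole sample changes by at most $\delta$ in total variation.

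Let $\xi_1,\xi_2,\dots$ be independent uniform variables. At each $x$, use $\xi_n$ to select one term of the $n$th convex combination, with its weight as probability. Every value of $(\xi_n)$ gives admissible teachers, and averaging over $(\xi_n)$ gives the approximating law. By dominated convergence, $ER(\psi_n)\to R_0$ under that law. Since the risk is bounded, it remains to let $\delta\to0$.

*Step 2. Selection of a bad pair.* Consider the Borel set of quadruples $(x,y,y',b)$ such that $y,y'$ are not distinguishable at $x$ and $b\in B(y')\setminus B(y)$. Its projection on $R^p$ is the set where (C) fails. By the Jankov–von Neumann and Lusin theorems (Kechris,$^{(9)}$ 18.1 and 21.10), the projection of a Borel set in a product of Polish spaces is universally measurable and admits a universally measurable selection.

Assume that the theorem is false. Discarding a null set and passing to a subset, we obtain a Borel set $S$ with $\kappa=\mu(S)>0$, an action $b$, a number $\gamma>0$, and Borel functions $y(x),y'(x)$ such that, at every $x\in S$, the vectors $y,y'$ are not distinguishable and

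$$b\in B(y'),\qquad L(b,y)\ge\min_aL(a,y)+\gamma. \tag{8}$$

Fix $w\in\Delta$ with positive coordinates and $B(w)=\{b\}$. For $0<t<1$ put $y^t=(1-t)y'+tw$. For $a\neq b$,

$$L(a,y^t)-L(b,y^t)\ge t\,[L(a,w)-L(b,w)]>0. \tag{9}$$

*Step 3. Imitation of $y^t$.* Put $\eta=t^2\min_jw_j/(M+K)$ and

$$\pi_0=(1-t)^2,\qquad \pi_j=(1-t)tw_j+ty^t_j,\quad j=1,\dots,M.$$

These weights sum to one and do not depend on $n$. We claim that there are Borel matrices $P_n^t,P_{n0},\dots,P_{nM}\in\mathcal Q_n$ on $S$ such that the vectors

$$s_n=P_n^ty^t,\qquad \tilde s_n=\pi_0P_{n0}y+\sum_{j=1}^M\pi_jP_{nj}e_j$$

satisfy

$$s_{ni}\ge\eta\nu_{ni}/2,\qquad \sum_n\|s_n-\tilde s_n\|_n^2<\infty. \tag{10}$$

Since (3) fails and $U_n$ is symmetric, we can make Borel choices with

$$P'_ny'=P_{n0}y+\eta\sum_j\alpha_{nj}(Q_{nj}-Q'_{nj})e_j+\varepsilon_n,\qquad\sum_n\|\varepsilon_n\|_n^2<\infty,$$

where $\alpha_n\in\Delta$ and all the matrices belong to $\mathcal Q_n$. For each label $i$ choose $D_{ni}\in\mathcal Q_n$ having an entry of at least $\nu_{ni}/2$ in row $i$. Put

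$$\bar P_n=\frac1{M+K}\Big(\sum_jQ'_{nj}+\sum_iD_{ni}\Big),\qquad P_n^t=(1-t)P'_n+t\bar P_n,$$

and define $P_{nj}$, $j\ge1$, by

$$\pi_jP_{nj}=(1-t)tw_jP'_n+ty_j^t\bar P_n+\pi_0\eta\alpha_{nj}(Q_{nj}-Q'_{nj}).$$

The coefficients on the right sum to $\pi_j$. After expanding $\bar P_n$, that of $Q'_{nj}$ is at least $t^2w_j/(M+K)-\eta\ge0$. Hence $P_{nj}\in\mathcal Q_n$. Furthermore,

$$s_n=\pi_0P'_ny'+(1-t)tP'_nw+t\bar P_ny^t=\tilde s_n+\pi_0\varepsilon_n,$$

and $s_{ni}\ge t^2(\bar P_nw)_i\ge\eta\nu_{ni}/2$. This proves (10).

*Step 4. Induction.* We construct problems $\Pi_l$, Borel sets $S=S_0\supset S_1\supset\cdots$ and times $1=n_0<n_1<\cdots$. Let $\Pi_0$ be any problem with posterior $y$ on $S$. For $l\ge1$ put $\delta_l=\kappa2^{-l}/(8n_{l-1})$. We require:

- (a) $\Pi_l$ has posterior $y$ on $S_l$;
- (b) $\Pi_l$ coincides with $\Pi_{l-1}$ outside $S_{l-1}$, and their first $n_{l-1}$ teachers coincide on $S_l$;
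- (c) $\mu(S_{l-1}\setminus S_l)\le\delta_l$;
- (d) $E_{\Pi_l}\,\mu\{x\in S_l:\psi_{n_l}(x)\ne b\}\le\delta_l$.

Write $\delta=\delta_l$ and apply Step 3 with $t=\delta/8$, so that $1-\pi_0\le\delta/4$. Choose a Borel set $S'\subset S_{l-1}$ with $\mu(S_{l-1}\setminus S')\le\delta/4$ on which the series in (10) is bounded. Put

$$F_n=\mu\{x\in S':\psi_n(x)\ne b\}.$$

Let $\Pi'$ have posterior $y^t$ and teachers $P_n^t$ on $S'$, and coincide with $\Pi_{l-1}$ elsewhere. By Step 1 and (9), $E_{\Pi'}F_n\to0$.

For a Borel map $\sigma:S'\to\{0,\dots,M\}$, define a problem $\Pi^\sigma$ as follows.

- Outside $S'$ it is $\Pi_{l-1}$.
- Where $\sigma=j\ge1$, the posterior is $e_j$ and the teachers are $P_{nj}$.
- Where $\sigma=0$, the posterior is $y$. The first $n_{l-1}$ teachers are those of $\Pi_{l-1}$, and the later ones are $P_{n0}$.

Let $E_*$ refer to the sample obtained when, for each $X_n\in S'$, the value $\sigma(X_n)$ is drawn afresh with probabilities $\pi_0(X_n),\dots,\pi_M(X_n)$. Its pairs are independent.

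Compare the distribution of the $n$th label at $x\in S'$ in this sample with its distribution $s_n$ under $\Pi'$. For $n>n_{l-1}$ the former is $\tilde s_n$, and by (10) the $\chi^2$ divergence is at most $(2/\eta)\|s_n-\tilde s_n\|_n^2$. For $n\le n_{l-1}$ its entries do not exceed $\nu_{ni}$, so the divergence is at most $2/\eta$. Outside $S'$ the distributions agree.

Let $\chi_n^2$ be these divergences integrated with respect to $\mu$. They have a finite sum. The likelihood ratio of the first $n$ pairs has second moment $\prod_{k\le n}(1+\chi_k^2)\le c<\infty$ under $\Pi'$, with $c$ independent of $n$. Since $0\le F_n\le1$,

$$E_*F_n\le(c\,E_{\Pi'}F_n)^{1/2}\to0. \tag{11}$$

Choose $n_l>n_{l-1}$ with $E_*F_{n_l}\le\delta/4$. As $\mu$ has no atoms, $R^p$ splits into finitely many Borel cells of measure at most $\delta/(4n_l^2)$. Attach independent uniform variables on $[0,1)$ to the cells. Divide $[0,1)$ into consecutive intervals of lengths $\pi_0(x),\dots,\pi_M(x)$, and let $\sigma(x)$ be the index of the interval containing the variable of the cell of $x$.

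With probability at least $1-\delta/4$, the points $X_1,\dots,X_{n_l}$ fall in different cells. Given such points, the labels, averaged over $\sigma$, have the same law as under $E_*$. Therefore the average over $\sigma$ of

$$E_{\Pi^\sigma}F_{n_l}+\mu\{x\in S':\sigma(x)\ne0\}$$

is at most $3\delta/4$. Fix a $\sigma$ for which this sum is at most $3\delta/4$. Then $\Pi_l=\Pi^\sigma$ and $S_l=\{x\in S':\sigma(x)=0\}$ satisfy (a)–(d).

*Step 5. Passage to the limit.* Let $S_\infty=\bigcap_lS_l$. By (c), $\mu(S_l\setminus S_\infty)\le\kappa/(8n_l)$ for all $l\ge0$. In particular $\mu(S_\infty)\ge7\kappa/8$.

By (a) and (b), at every $x$ the posterior and each individual teacher of $\Pi_l$ are eventually independent of $l$. Their limits form a problem $\Pi$ with posterior $y$ on $S_\infty$. The posteriors and the first $n_l$ teachers of $\Pi$ and $\Pi_l$ differ only on $S_l\setminus S_\infty$. So the laws of their first $n_l$ pairs differ by at most $\kappa/8$ in total variation. By (d),

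$$E_\Pi\,\mu\{x\in S_\infty:\psi_{n_l}(x)=b\}\ge\frac{7\kappa}8-\delta_l-\frac\kappa8\ge\frac{5\kappa}8.$$

By (8), $E_\Pi R(\psi_{n_l})-R_0\ge5\kappa\gamma/8$ for every $l\ge1$, contrary to Step 1. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3**

Let $\mu$ have no atoms, as is the case when class densities exist. The following statements are equivalent.

1. Some procedure, possibly depending on $\mu$, is weakly consistent for every $r$ and all admissible teachers.
2. The procedure of Section 3, which does not depend on $\mu$, is strongly consistent for every $r$ and all admissible teachers.
3. Condition (C) holds at almost every $(\mu)$ $x$.

In particular, if the sets $\mathcal P_n$ do not depend on $x$, then (C) is necessary and sufficient for the existence of a procedure that is consistent, weakly or strongly, for all distributions of $(\omega,X)$ and all admissible teachers.

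## 5. PATTERN RECOGNITION WITH PARTICULAR TEACHERS

We now evaluate (C) for the 0–1 loss. All parameters below may depend on $x$, and the conditions are then required almost everywhere.

*Known teachers.* If $\mathcal P_n=\{P_n\}$, then $U_n=\{0\}$ and $d_n=\|P_n(y-y')\|_n$. For every $z\ne0$ with $\sum z_j=0$ and small $\epsilon>0$ we have $B(u+\epsilon z)\ne B(u)$. So (C) says that, for every such $z$,

$$\sum_n\sum_i\frac{(P_nz)_i^2}{\max_j[P_n]_{ij}}=\infty. \tag{12}$$

For one square matrix this is nonsingularity. For finitely many matrices, each used infinitely often, it says that their kernels meet only at zero. These are the two rank conditions of Greblicki.$^{(6)}$

In general the determinants do not decide the matter. Let $M=K=2$. For teachers who err with probability $(1-\epsilon_n)/2$ in both classes, (12) means $\sum\epsilon_n^2=\infty$. For teachers who always recognize class 2 and recognize class 1 with probability $\epsilon_n$, it means $\sum\epsilon_n=\infty$. The determinant is $\epsilon_n$ in both cases.

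*Uniform errors of unknown size.* Let $K=M$, and let $\mathcal P_n$ consist of the matrices acting on $\Delta$ by

$$Py=\lambda y+(1-\lambda)u,\qquad a_n\le\lambda\le b_n,$$

where $0\le a_n\le b_n\le1$. The quality $\lambda$ is unknown and may vary with $n$ and $x$ within these limits. Then (C) is equivalent to

$$\sum_{n:\ b_n\le ca_n}a_n^2=\infty\quad\text{for some }c\ge1. \tag{13}$$

To see this, note that $1/M\le\nu_{ni}\le1$ and that $U_n$ is the convex hull of the vectors $\pm(b_n-a_n)(e_j-u)$.

Let (13) hold and $B(y)\ne B(y')$. Exchanging $y$ and $y'$ if necessary, we find $i,j$ with $\theta=y_i-y_j>0$ and $y'_i\le y'_j$. Take $\eta=\theta/(2c)$. If $b_n\le ca_n$, the $i$th coordinate of $Py-P'y'-\eta v$ exceeds the $j$th by at least $a_n\theta-\eta b_n\ge a_n\theta/2$. Thus $d_n^2\ge a_n^2\theta^2/8$, and (3) follows.

Conversely, let (13) fail, and take $y=e_1$, $y'=u$ and $P=P'$ with $\lambda=a_n$. Then $Py-P'y'=a_n(e_1-u)$. This vector lies in $\eta U_n$ when $b_n\ge(1+1/\eta)a_n$, and its squared norm is always at most $Ma_n^2$. So the series (3) converges for every $\eta$, and (C) fails.

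If the qualities are known to *equal* $a_n$, learning is thus possible exactly when $\sum a_n^2=\infty$. If they are known to be *at least* $a_n$, so that $b_n=1$, it is possible exactly when $a_n$ does not tend to zero.

*A fixed set of matrices.* If $\mathcal Q_n=\mathcal Q$ for all $n$, then $d_n$ does not depend on $n$. By compactness, it vanishes for every $\eta$ exactly when $Py=P'y'$ for some $P,P'\in\mathcal Q$. Hence (C) says that

$$Py=P'y'\ \Longrightarrow\ B(y)=B(y') \tag{14}$$

for all $y,y'\in\Delta$ and $P,P'\in\mathcal Q$.

## 6. SOME GENERALIZATIONS

Theorem 1 remains true when the $n$th teacher is chosen after the earlier data have been seen. The function $\varphi_l$ is then random, but it still obeys (5). The variable $Z_{lm}(A)-\int_{A\cap W_l}\varphi_l\,d\mu$ is a sum of martingale differences with the same variance bound, and the rest of the proof is unchanged.

The method also settles the case of a single teacher whose errors depend on the observation in an unknown way. The data are then identically distributed, and the convex hull disappears from the condition.

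**Theorem 4**

Let $\mathcal P$ be a compact set of matrices, and let $P_n(x)=P(x)$ for all $n$, where $P(\cdot)$ is an unknown Borel function with values in $\mathcal P$. If (14) holds for all $P,P'\in\mathcal P$, some procedure is strongly consistent for all $\mu$, $r$ and $P(\cdot)$. Otherwise, for each $\mu$ without atoms, no procedure is weakly consistent for all $r$ and $P(\cdot)$.

*Proof.* Let (14) hold and put $s(x)=P(x)r(x)$. For bounded responses, the cubic partitioning regression estimate with side $h_n\to0$, $nh_n^p/\log n\to\infty$, converges in $L^2(\mu)$ almost surely for every distribution (Györfi et al.,$^{(7)}$ Chapter 23). Applied to the label indicators, it gives $\hat s_n$ with $\int|\hat s_n-s|\,d\mu\to0$ almost surely.

From a countable dense subset of $\mathcal P\times\Delta$ take the first pair $(\hat P,\hat y)$ that minimizes $|\hat P\hat y-\hat s_n(x)|$ to within $1/n$, and choose the first action in $B(\hat y)$. Then

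$$|\hat P\hat y-s(x)|\le2|\hat s_n(x)-s(x)|+1/n.$$

By (14) and compactness, for every $\epsilon>0$ there is $\delta>0$ such that $|Py-P'y'|\le\delta$ and $b\in B(y')$ imply $L(b,y)\le\min_aL(a,y)+\epsilon$. Strong consistency follows.

Now let $Py=P'y'$ and $b\in B(y')\setminus B(y)$, and suppose that a weakly consistent procedure exists. Repeat Steps 4 and 5 with $S=R^p$, with $w$ and $y^t$ as in Step 2, and with

$$P_n^t=P',\quad P_{n0}=P,\quad P_{nj}=P',\quad\pi_0=1-t,\quad\pi_j=tw_j.$$

Start from the problem with posterior $y$ and teacher $P$ everywhere. Here $s_n=\tilde s_n$, and all teachers equal $P$ on $S_l$. So $E_*=E_{\Pi'}$ and (11) is immediate. Every problem that occurs has a teacher independent of $n$ with values in $\{P,P'\}$, so Step 1 is not needed. Step 5 gives the contradiction. ∎

Condition (14) requires the sets of Bayes actions to be equal, and a common element is not enough. For an example with the 0–1 loss, let $M=2$, $K=3$, $z=y_1-y_2$, and

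$$P_\lambda y=\tfrac13(1,1,1)^{\top}+\tfrac19(\lambda+z,\ \lambda z,\ -\lambda-z-\lambda z)^{\top},\qquad0\le\lambda\le1.$$

These matrices have rank two and form a segment. The label distribution at $x$ reveals $\lambda+z$ and $\lambda z$, hence $\min(\lambda,z)$, which is negative exactly when $z<0$. The distribution of $(\Theta,X)$ therefore always determines a Bayes classification function. Yet $P_0e_1=P_1u$, while $B(e_1)=\{1\}$ and $B(u)=\{1,2\}$. By Theorem 4, no procedure is consistent for all these problems, even when $\mu$ is known to be uniform on $[0,1]$.

## 7. CONCLUSIONS

Bayes risk consistency does not require the teacher's matrix to be known, nonsingular, constant in time or independent of the pattern. For observations without atoms, it requires exactly that the series (3) diverge whenever two posterior vectors have different sets of Bayes actions. Under this condition strong consistency is attainable without knowledge of $\mu$. The general procedure searches through countable lists and is not meant for computation. No rate of convergence is claimed, since none holds for all distributions even with a perfect teacher.$^{(4)}$

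## SUMMARY

Multicategory learning is studied for a sequence of probabilistic teachers whose matrices lie in given sets and are otherwise unknown. A necessary and sufficient condition for the existence of a Bayes risk consistent procedure is established. Sufficiency is proved by combining local linear tests, and necessity by hiding small regions of pure classes at finer and finer scales. The condition is evaluated for known teachers, for uniform errors of unknown size and for a fixed set of matrices.
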